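\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Resistance of Nearest Neighbor\\ to Random Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-nearest neighbor classifier averages many labels, and so tolerates a fair number of wrong ones. Gao, Yang and Zhou made this precise with a finite-sample, distribution-dependent bound on its error under asymmetric random noise. We give a short proof of their bound, with the same hypotheses and constants. It consists of one application of Hoeffding's inequality and one comparison of areas, and needs no partition of the instance space, no occupancy estimate and no splitting into good and bad samples. The same lines prove the bound for the Robust $k$-Nearest Neighbor (R$k$NN) rule. With Cantelli's inequality in place of Hoeffding's, the method also yields the bound for symmetric noise, in slightly stronger form.
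\end{abstract}

\section{Introduction}
The $k$-nearest neighbor rule \citep{FH51,CH67} labels an instance by a vote among the $k$ closest training examples. In the random noise model \citep{AL88}, the training labels are flipped independently before the learner sees them, here with a probability that may depend on the class. The main theorem of \citet[Theorem~1]{GYZ16} says that the vote survives this corruption. Apart from two explicit small terms, its excess error is at most the mass of the instances whose corrupted conditional probability is close to $1/2$ or on the wrong side of it.

This paper reproves that theorem by a shorter route. The contributions are as follows.
\begin{itemize}
\item We reduce the theorem, constants included, to a single moment of the distance to the $k$-th neighbor. That moment is bounded by adding up the areas of spherical caps which overlap at most $k$ times. No concentration inequality is applied to the instances.
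\item The argument does not depend on the voting threshold, so it also proves the bound for R$k$NN \citep[Theorem~5]{GYZ16}, which was originally given its own proof.
\item We derive the bound for symmetric noise \citep[Theorem~2]{GYZ16} from the same moment. Completing a square replaces the Chernoff bound and its accompanying calculus, and relaxes $k\geq8$ to $k\geq4$.
\end{itemize}

\noindent\textbf{Related Work}

The proof of \citet{GYZ16} builds on \citet[Chapter~19]{SB14} and \citet{CD14}. It cuts the cube into boxes of side $\mu$, discards sparsely occupied boxes by an imported lemma that rests on a multiplicative Chernoff bound, applies a second tail bound to the labels, and then tunes $\mu$. It also counts $\mu^{-d}$ boxes where $\lceil1/\mu\rceil^d$ are needed, and the ratio can be exponential in $d$. A remark in Section~\ref{sec:pf1} shows that box diameters alone cannot give the stated constants. Our proof therefore also closes a gap.

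Later analyses of nearest neighbor with noisy labels include \citet{RK19}, \citet{CFS20} and \citet{BJG20}. Their rates are obtained under conditions involving the marginal distribution, such as measure-smoothness or regularity of a density. In the theorem considered here the marginal is arbitrary.

The ingredients of our proof are classical. Bounding neighbor distances by symmetry and by packing balls of half the radius is a known method; see \citet{LLC08} and \citet[Chapter~2]{BD15}. Applied directly, it gives Lemma~\ref{lem:radius} below with $2^d$ in place of $2d$. To remove this loss we lift the points to a hemisphere, a device used for sphere packing by \citet{KL78}; see \citet[Section~2]{CZ14}. With a different packing argument, \citet{G26} obtains a factor linear in $d$ for sums of $d$-th powers of edge lengths in tours, which implies the case $k=1$ of the lemma with a larger constant. Variance bounds for the vote appear in \citet[Chapter~5]{DGL96}.

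Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:analysis} and~\ref{sec:rknn} state the bounds for $k$-nearest neighbor and for R$k$NN. Section~\ref{sec:pf} contains the proofs, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Let $\X=[0,1]^d$ carry the Euclidean norm, and let $\D$ be a distribution on $\X\times\{0,1\}$ for which $\eta(x)=\Pr[y=1\mid x]$ is $L$-Lipschitz, where $L>0$. The error of a classifier $h$ is $R(h)=\Pr_{(x,y)\sim\D}[h(x)\neq y]$. The Bayes classifier $h^*(x)=I[\eta(x)\geq1/2]$ has error $R^*=E\min\{\eta(x),1-\eta(x)\}$, and conditioning on $x$ shows that
\begin{equation}\label{eq:excess}
R(h)-R^*=E_x\big[\,|2\eta(x)-1|\;I[h(x)\neq h^*(x)]\,\big].
\end{equation}

The corrupted sample $(x_1,\hat y_1),\dots,(x_n,\hat y_n)$ is obtained from an i.i.d.\ sample of $\D$ by independently flipping each label $1$ with probability $\tau_+$ and each label $0$ with probability $\tau_-$, where $\tau_++\tau_-<1$. Thus
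\[
\hat\eta(x):=\Pr[\hat y=1\mid x]=(1-\tau_+-\tau_-)\eta(x)+\tau_-
\]
is Lipschitz with constant
\[
\ell:=(1-\tau_+-\tau_-)L.
\]

Fix $1\leq k\leq n$. Let $Z(x)$ be the average corrupted label of the $k$ nearest neighbors of $x$, with ties in distance broken without looking at the labels. For a threshold $\theta$, put $h_\theta(x)=I[Z(x)\geq\theta]$. The $k$-nearest neighbor rule is $h_{1/2}$. For $\Delta>0$, define
\begin{align*}
\G^\theta_\Delta&=\{x:\eta(x)>1/2,\ \hat\eta(x)\geq\theta+\Delta\}\cup\{x:\eta(x)<1/2,\ \hat\eta(x)\leq\theta-\Delta\},\\
\A^\theta_\Delta&=\{x:\eta(x)\neq1/2\}\setminus\G^\theta_\Delta .
\end{align*}
The set $\A^{1/2}_\Delta$ is the set $\A_\Delta$ of \citet{GYZ16}.

We write $t_+=\max\{t,0\}$ and use two standard inequalities \citep[Chapter~2]{BLM13}. If $Z$ is an average of $k$ independent $[0,1]$-valued variables and $\operatorname{Var}Z\leq v$, then
\begin{align*}
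\Pr[Z-EZ\geq t]&\leq\exp(-2kt_+^2)&&\text{for all real $t$ (Hoeffding)},\\
\Pr[Z-EZ\geq t]&\leq v/(v+t^2)&&\text{for $t>0$ (Cantelli)}.
\end{align*}
The same bounds hold for $EZ-Z$.

\section{Theoretical Analysis}\label{sec:analysis}
The main theorem covers arbitrary noise proportions. The expectation is over the corrupted sample, while the error is measured on clean labels.

\begin{theorem}[{\citealp[Theorem~1]{GYZ16}}]\label{thm:main}
Let
\begin{equation}\label{eq:Delta}
\Delta=\max\Big\{2\sqrt d\;\ell^{\frac d{1+d}}\big(k\sqrt d/n\big)^{\frac1{1+d}},\ \sqrt{(\log k)/k}\Big\}.
\end{equation}
Then, for $\theta=1/2$,
\begin{equation}\label{eq:main}
E[R(h_\theta)]\leq R^*+\Pr[x\in\A^\theta_\Delta]+\frac1{\sqrt k}+2\Big(\frac{\ell}{\sqrt d}\Big)^{\frac d{1+d}}\Big(\frac kn\Big)^{\frac1{1+d}}.
\end{equation}
\end{theorem}

If $k\to\infty$ and $k/n\to0$, then $\Delta$ and the last two terms tend to zero. Any remaining excess error comes from instances whose conditional probability the noise has moved onto or across $1/2$. Symmetric noise creates no such instances, and in that case the set $\A^\theta_\Delta$ can be dispensed with.

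\begin{theorem}\label{thm:sym}
If $\tau_+=\tau_-=\tau$ and $k\geq4$, then
\[
E[R(h_{1/2})]\leq R^*+\frac{2R^*}{\sqrt k}+\frac{2\tau}{(1-2\tau)\sqrt k}+5L\sqrt d\,\Big(\frac kn\Big)^{\frac1{1+d}}.
\]
\end{theorem}

This implies Theorem~2 of \citet{GYZ16}, which assumes $k\geq8$ and has $\max\{L,\sqrt L\}$ in place of $L$.

\section{The R$k$NN Approach}\label{sec:rknn}
Asymmetric noise moves the decision level from $1/2$ to $\theta=(1+\tau_--\tau_+)/2$, since for this value
\[
\hat\eta(x)-\theta=(1-\tau_+-\tau_-)\big(\eta(x)-1/2\big).
\]
Given the noise proportions, the R$k$NN rule of \citet{GYZ16} reverses the majority decision when the vote lies between $1/2$ and $\theta$. Up to the convention for votes exactly at these two endpoints, the result is $h_\theta$, which we take as the definition.

\begin{theorem}[{\citealp[Theorem~5]{GYZ16}}]\label{thm:rknn}
With $\Delta$ as in \eqref{eq:Delta}, inequality \eqref{eq:main} also holds for $\theta=(1+\tau_--\tau_+)/2$.
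\end{theorem}

Here $\A^\theta_\Delta=\{x:0<|\hat\eta(x)-\theta|<\Delta\}$ decreases to the empty set as $\Delta\to0$. Hence $E[R(h_\theta)]\to R^*$ whenever $k\to\infty$ and $k/n\to0$.

\section{Proofs}\label{sec:pf}
Let $x_0$ be an independent test instance, let $r$ be its distance to its $k$-th nearest neighbor, and put $Z=Z(x_0)$. Write $P$ for probability conditional on $x_0,\dots,x_n$. Under $P$, the vote $Z$ is an average of $k$ independent Bernoulli variables, and its mean $\hat p$ satisfies $|\hat p-\hat\eta(x_0)|\leq\ell r$.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rknn}}\label{sec:pf1}
Let $\theta$ be any threshold, and set $q=e^{-k\Delta^2/2}$ and $u=2\ell r/\Delta$. Suppose that $x_0\in\G^\theta_\Delta$. Then $h_\theta(x_0)\neq h^*(x_0)$ forces $Z$ to deviate from $\hat p$ by at least $\Delta-\ell r=(2-u)\Delta/2$, in a direction determined by $x_0$. Hoeffding's inequality and Lemma~\ref{lem:scalar} give
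\[
P[h_\theta(x_0)\neq h^*(x_0)]\leq q^{(2-u)_+^2}\leq q+u^d/d .
\]
Taking expectations, and using \eqref{eq:excess} and Lemma~\ref{lem:radius}, we obtain
\begin{equation}\label{eq:free}
E[R(h_\theta)]-R^*\leq\Pr[x\in\A^\theta_\Delta]+q+\frac{2k}{n}\Big(\frac{2\ell\sqrt d}{\Delta}\Big)^d .
\end{equation}
By \eqref{eq:Delta}, we have $q\leq1/\sqrt k$ and $2\ell\sqrt d/\Delta\leq\big(n\ell/(k\sqrt d)\big)^{1/(1+d)}$. Substituting these gives \eqref{eq:main}.\qed

\begin{lemma}\label{lem:scalar}
For $0<q\leq1$ and $u\geq0$, we have $q^{(2-u)_+^2}\leq q+u^d/d$.
\end{lemma}
\begin{proof}
Put $a=(2-u)_+^2$. If $u\leq1$, then $q^a\leq q$. If $u>1$, then $0\leq a<1$, and convexity gives
\[
q^a\leq aq+1-a\leq q+\min\{1,2(u-1)\}.
\]
For $d=1$, use $1\leq u$. For $d\geq2$, use $u^d\geq\big(1+\tfrac d2(u-1)\big)^2\geq2d(u-1)$.
\end{proof}

\begin{lemma}\label{lem:radius}
We have $E[(r/\sqrt d)^d]\leq2dk/(n+1)$.
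\end{lemma}
\begin{proof}
For $0\leq i\leq n$, let $r_i$ be the $k$-th smallest of the $n$ distances $\|x_i-x_j\|$, $j\neq i$. Each $r_i$ has the same distribution as $r=r_0$, so it suffices to prove that
\begin{equation}\label{eq:sum}
\sum_{i=0}^n(r_i/\sqrt d)^d\leq2dk .
\end{equation}

Let $d\geq2$. The cube lies in a ball of diameter $\sqrt d$. Regard this ball as the equatorial disc of a sphere in $\mathbb R^{d+1}$, and let $z_i$ be the point of the upper hemisphere directly above $x_i$. With angles measured at the center,
\[
\|x_i-x_j\|\leq\|z_i-z_j\|=\sqrt d\,\sin\big(\tfrac12\angle(z_i,z_j)\big).
\]
Write $r_i=\sqrt d\sin\varphi_i$ with $0\leq\varphi_i\leq\pi/2$, and let $C_i$ be the open cap of angular radius $\varphi_i$ around $z_i$.

No point lies in more than $k$ caps. Indeed, let $C_i$ be a largest cap containing the point. Any other $C_j$ containing it has $\angle(z_i,z_j)<2\varphi_i$, and hence $\|x_i-x_j\|<r_i$. This holds for at most $k-1$ indices $j\neq i$.

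The fractions of the sphere covered by the individual caps therefore sum to at most $k$. The fraction covered by $C_i$ is
\[
\frac{\int_0^{\varphi_i}\sin^{d-1}t\,dt}{\int_0^\pi\sin^{d-1}t\,dt}
\geq\frac{\int_0^{\varphi_i}\sin^{d-1}t\,\cos t\,dt}{\int_0^\pi\sin t\,dt}
=\frac{(r_i/\sqrt d)^d}{2d},
\]
which proves \eqref{eq:sum}. For $d=1$, the same count applies to the intervals $(x_i-r_i/2,\,x_i+r_i/2)\subset[-1/2,3/2]$ and gives $\sum_ir_i\leq2k$.
\end{proof}

\begin{remark}
The following example, which is not needed for the proofs, shows that some use of Euclidean geometry is unavoidable. The norm $\sqrt d\,\|\cdot\|_\infty$ gives every box of side $\mu$ its Euclidean diameter, yet Theorem~\ref{thm:main} fails for it. Take $k=101$, $\delta=\sqrt{(\log k)/k}$, $\varepsilon=d^{-1/2}$ and $n=\lceil2^d/d\rceil$, and let $d\to\infty$. Put mass $1/10$ at $c=(\varepsilon,\dots,\varepsilon)$ and spread the rest uniformly over the nonzero vertices. Let $\tau_-=0$, $\tau_+=1/2-\delta$ and
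\[
\hat\eta(x)=\frac12+\delta\,\frac{\|x-c\|_\infty+2\varepsilon}{1+\varepsilon},\qquad\text{so that}\qquad\ell\sqrt d=\frac{\delta}{1+\varepsilon}.
\]
For large $d$ we have $n\geq(2kd/\delta)(2/(1+\varepsilon))^d$, which means $\Delta=\delta$. The nonzero vertices then lie in $\G^{1/2}_\Delta$ and have $\eta=1$, so \eqref{eq:main} would bound the excess error by $1/5+o(1)$. But with probability tending to one, a test vertex is absent from the sample and all its $k$ neighbors are copies of $c$. Since $\hat\eta(c)\to1/2$, the excess error is at least $9/20-o(1)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sym}}
Let $p$ be the average of $\eta$ over the $k$ neighbors of $x_0$, so that $|p-\eta(x_0)|\leq Lr$ and $\hat p-1/2=(1-2\tau)(p-1/2)$. Put
\[
m=\min\{p,1-p\},\qquad s=|1-2\hat p|=(1-2\tau)(1-2m),
\]
and let $w=P\big[h_{1/2}(x_0)\neq I[p\geq1/2]\big]$. By concavity of $t(1-t)$, the conditional variance of $Z$ is at most $\hat p(1-\hat p)/k=(1-s^2)/(4k)$. The event defining $w$ requires a one-sided deviation of at least $s/2$, so Cantelli's inequality gives
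\[
sw\leq\frac{s(1-s^2)}{1+(k-1)s^2}\leq\frac{1-s}{\sqrt k}.
\]
The last step holds because, for $k\geq4$,
\[
1+(k-1)s^2-\sqrt k\,s(1+s)=\big(1-\tfrac12\sqrt k\,s\big)^2+\big(\tfrac34k-\sqrt k-1\big)s^2\geq0 .
\]
Replacing $\eta(x_0)$ by $p$ changes the conditional error at $x_0$ by at most $Lr$. That error is therefore at most
\begin{align*}
m+(1-2m)w+Lr&\leq\Big(1+\frac2{\sqrt k}\Big)m+\frac{2\tau}{(1-2\tau)\sqrt k}+Lr\\
&\leq\Big(1+\frac2{\sqrt k}\Big)\min\{\eta(x_0),1-\eta(x_0)\}+\frac{2\tau}{(1-2\tau)\sqrt k}+3Lr .
\end{align*}
It remains to take expectations. Since $r\leq\sqrt d$, Jensen's inequality and Lemma~\ref{lem:radius} give
\[
\big(E[r]/\sqrt d\big)^{d+1}\leq E\big[(r/\sqrt d)^d\big]\leq\frac{2dk}n\leq\Big(\frac53\Big)^{d+1}\frac kn ,
\]
where $2d\leq(5/3)^{d+1}$ holds for $d=1,2$ and then by induction. Thus $3L\,E[r]\leq5L\sqrt d\,(k/n)^{1/(1+d)}$.\qed

\section{Conclusion}\label{sec:con}
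The finite-sample bounds of \citet{GYZ16} for asymmetric noise, symmetric noise and R$k$NN all follow from one tail bound on the vote and the deterministic inequality \eqref{eq:sum}. The argument gives a little more than was asked, since \eqref{eq:free} holds for every threshold and every $\Delta>0$. We do not know whether the factor $2d$ in \eqref{eq:sum} can be replaced by an absolute constant with an equally short proof.

\end{document}
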